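\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\var}{var}
\newcommand{\E}{\mathbb E}
\newcommand{\CC}{\mathcal C}
\newcommand{\PP}{\mathcal P}
\newcommand{\LL}{\mathcal L}
\newcommand{\HH}{\mathcal H}
\newcommand{\FF}{\mathcal F}
\newcommand{\ms}{\widehat\pi_{\mathrm{ms}}}

\begin{document}
\title{\Large Minimax Rates for Model-free Rank Aggregation from Multi-way Comparisons: A Multiscale Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how accurately a ranking of $n$ items can be recovered from $p$ heterogeneous raters, where rater $k$ orders $L_k$ items, under weak stochastic transitivity. Zhang and Chen bounded a modified Kendall's tau error of their maximum score estimator by $O_p(L_{\max}n\log n)$, against a lower bound of order $n/\log n$. We prove the bound $O_p(L_{\max}n)$ for every design and show that it cannot be improved for any list size. For the standard Kendall's tau distance under random sampling, we show that the minimax risk is of order $n\sum_{h<n}e^{-\Theta(I(h))}$ for an explicit function $I$ of the list sizes and the raters' margins. With a common size $L$ and margin $q$, the risk in the main regime is $n^3/(pL^2q^2)+n^2e^{-\Theta(pLq^2/n)}$, and the maximum score estimator attains it. The first term is smaller than the previous bound by a factor of at least $L\log n$. With unequal sizes that estimator can be inconsistent although consistent estimation is possible, and we construct a multiscale version that attains the minimax rate.
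\end{abstract}

{\small\noindent\textbf{Keywords:} Chaining, Kendall's tau, minimax rate, multi-way comparison, noisy sorting, weak stochastic transitivity}

\section{Introduction}

In surveys, peer grading and competitions, a global ranking has to be assembled from partial rankings supplied by many raters. A rater who orders $L$ items settles $\binom L2$ pairs, but these outcomes are dependent, because one misjudged item affects $L-1$ of them. How much a long list is worth is therefore a basic question in rank aggregation. It has been studied in detail for the Plackett--Luce model \cite{HOX,KO,HX} and for a Mallows model on subsets \cite{FKS}. For pairwise data from the Bradley--Terry model, the minimax Kendall's tau risk is known \cite{CGZ}, and recent work treats users with different utilities \cite{AS}.

Without a parametric model, the sharp theory concerns pairwise comparisons. Noisy sorting \cite{BM} assumes only that the better item wins with a probability margin of at least $q$. Mao, Weed and Rigollet \cite{MWR} found the minimax rate $\min\{n^3/(pq^2),n^2\}$ for $n$ items and $p\lesssim n^2$ uniformly sampled pairs.

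The closest work to ours is by Zhang and Chen \cite{ZC}, who extended this model to heterogeneous raters with lists of any size and introduced the maximum score estimator MASTER. Their main theorem bounds a modified Kendall's tau error $\tau_m$ by $O_p(L_{\max}n\log n)$, where $L_{\max}$ is the largest list size. Their lower bound, proved for sparse random designs, has order $n/\log n$. For random lists of a common size $L$, their Theorem 2.1 and Proposition 2.1 bound the standard Kendall's tau error by
\begin{equation}\label{eq:old}
O_p\Big(\frac{n^3\log n}{pLq^2}+\frac{n^3\log n}{p}\Big).
\end{equation}
These results leave logarithmic gaps for bounded lists, and gaps polynomial in $L$ for long lists.

This paper makes three contributions. First, we remove the logarithm from the main theorem of \cite{ZC} without adding any assumption, and we prove a matching lower bound of order $L_{\max}n$. Second, we show that for the standard Kendall's tau distance a further factor $L$ can be gained. When $n/L\le pq^2\le n^2/L^2$, MASTER has risk of order at most
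\begin{equation}\label{eq:new}
\frac{n^3}{pL^2q^2}+n^2e^{-\Theta(pLq^2/n)},
\end{equation}
and both terms are unavoidable. Third, we find the minimax rate for arbitrary list sizes and rater-specific margins, for every $n$ and $p$. It is attained by a new estimator whose weights change with the distance between the items being compared. The constants in the exponents of our upper and lower bounds differ, and the lower bound for the standard distance takes the margins to be bounded away from one.

We use the following notation. Let $[n]=\{1,\dots,n\}$ with $n\ge2$, and let $S_n$ be the set of permutations of $[n]$, where $\pi_i$ is the rank of item $i$. Put
\[
B(\pi,\pi')=\{(i,j):i<j,\ (\pi_i-\pi_j)(\pi'_i-\pi'_j)<0\},\qquad \tau(\pi,\pi')=|B(\pi,\pi')|.
\]
A set $\Gamma$ of pairs is regarded as a graph on $[n]$, and $\Gamma[S]$ is its set of edges inside $S$. We write $a\wedge b$ and $a\vee b$ for the minimum and maximum. The positive constants $c,C$ may change from line to line. A rate containing $e^{-\Theta(x)}$ stands for an upper bound with $e^{-cx}$ and a lower bound with $e^{-Cx}$.

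Section~\ref{sec:method} defines the estimators and states the results. Section~\ref{sec:ex} works out two examples, and Section~\ref{sec:disc} discusses what remains open. The proofs are in the Appendix.

\section{Proposed Method}\label{sec:method}

\subsection{MASTER and its multiscale version}

Rater $k\in[p]$ gives scores $y_{ik}$ to the items in a list $\CC_k\subseteq[n]$ of nonrandom size $L_k\ge2$. We observe each list and the ranking of its scores, with ties allowed. Let $\PP_k$ be the set of pairs $i<j$ in $\CC_k$, and put
\[
\rho_k=L_k/n,\qquad z_{ijk}=1\{y_{ik}<y_{jk}\}-1\{y_{jk}<y_{ik}\}.
\]
The MASTER of \cite{ZC} is
\[
\widehat\pi\in\argmax_{\pi\in S_n}\LL(\pi),\qquad \LL(\pi)=\sum_{k=1}^p\sum_{(i,j)\in\PP_k}z_{ijk}1\{\pi_i<\pi_j\}.
\]

Let $q_1,\dots,q_p\in[0,1]$, not all zero, be the raters' margins, in the sense of Assumption~\ref{ass:ewst} below. For real $h\ge1$ define the \emph{information at scale $h$} by
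\begin{equation}\label{eq:I}
I(h)=\sum_{k=1}^p q_k^2\,\rho_k\,(1\wedge h\rho_k).
\end{equation}
For $a,b\ge1$ define the symmetric weights
\begin{equation}\label{eq:omega}
\omega_k(a,b)=(a\wedge b)\,v_k(a\vee b),\qquad v_k(h)=\frac{q_k}{(1\vee h\rho_k)I(h)}.
\end{equation}
We measure the evidence for $\pi$ against $\pi'$ by
\[
T(\pi,\pi')=\sum_{k=1}^p\ \sum_{(i,j)\in B(\pi,\pi')\cap\PP_k}\omega_k\big(|\pi_i-\pi_j|,|\pi'_i-\pi'_j|\big)\,z_{ijk}\sgn(\pi_j-\pi_i),
\]
so that $T(\pi',\pi)=-T(\pi,\pi')$. The \emph{multiscale estimator} is
\begin{equation}\label{eq:ms}
\ms\in\argmax_{\pi\in S_n}\ \min_{\pi'\in S_n}T(\pi,\pi').
\end{equation}

\begin{remark}
To locate an item to within $h$ places, one needs lists that contain both the item and one of its roughly $h$ neighbours. A random list does so with probability of order $\rho_k(1\wedge h\rho_k)$. Further neighbours in the same list add little, since they are all compared with the same score. This explains \eqref{eq:I}, and it explains why \eqref{eq:omega} discounts a rater once $h\rho_k>1$.
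\end{remark}

\begin{remark}
If the weights are replaced by a constant $w>0$, then $T(\pi,\pi')=w\{\LL(\pi)-\LL(\pi')\}$ and \eqref{eq:ms} becomes MASTER. Multiplying all $q_k$ by a common factor does not change $\ms$. In particular, a common margin need not be known, and in that case $\ms$ has no tuning parameter.
\end{remark}

\begin{remark}
Weights depending on the list size are familiar from rank breaking \cite{HOX,KO}. Ours also depend on the two rankings being tested. Forming an estimator from antisymmetric tests is an idea of Le Cam and Birg\'e, and the form \eqref{eq:ms} follows \cite{BBS}.
\end{remark}

\subsection{Theoretical properties}

\begin{assumption}[Extended weak stochastic transitivity]\label{ass:ewst}
The raters' data $(\CC_k,(y_{ik})_{i\in\CC_k})$ are independent across $k$. Given $\CC_k$, the scores of rater $k$ are independent, with laws that may depend on $\CC_k$. There is $\pi^*\in S_n$ such that
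\[
\E(z_{ijk}\mid\CC_k)\ge q_k\ge0\qquad\text{whenever } i,j\in\CC_k\text{ and }\pi_i^*<\pi_j^*.
\]
\end{assumption}

Nonrandom lists are allowed, and taking all $q_k=0$ covers Assumption 2.1 of \cite{ZC}. With $q_{ijk}=|\E(z_{ijk}\mid\CC_k)|$ and $0/0=0$, the loss used in \cite{ZC} is
\[
\tau_m(\pi,\pi^*)=\frac{\big(\sum_k\sum_{(i,j)\in B(\pi,\pi^*)\cap\PP_k}q_{ijk}\big)^2}{\sum_k|B(\pi,\pi^*)\cap\PP_k|}.
\]
Let $\ell_i$ be the size of the longest list containing item $i$, with $\ell_i=0$ if there is none. Our first theorem needs no positive margin.

\begin{theorem}\label{thm:fixed}
Under Assumption~\ref{ass:ewst}, there is an absolute constant $C$ such that, for every $x\ge0$,
\[
\Pr\Big\{\tau_m(\widehat\pi,\pi^*)>C\Big(\sum_{i=1}^n\ell_i+L_{\max}x\Big)\ \Big|\ \CC_1,\dots,\CC_p\Big\}\le e^{-x}.
\]
In particular, $\E\tau_m(\widehat\pi,\pi^*)\le CL_{\max}n$.
\end{theorem}

\begin{remark}
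The logarithm in \cite{ZC} comes from a union bound over $S_n$. For uniformly sampled pairs, \cite{MWR} avoids it by showing that Kendall's tau balls have local entropy $O(n)$. Lemma~\ref{lem:pack} extends this entropy bound to arbitrary nonnegative weights on the pairs.
\end{remark}

For the standard Kendall's tau distance we adopt the sampling scheme of \cite{ZC}.

\begin{assumption}[Non-uniform random design]\label{ass:design}
There are constants $0<c_{\min}\le c_{\max}$ such that $c_{\min}\le\binom n{L_k}\Pr(\CC_k=S)\le c_{\max}$ for every $k$ and every $S\subseteq[n]$ of size $L_k$.
\end{assumption}

Define, for a function $J\ge0$,
\[
\Psi(J)=n\sum_{h=1}^{n-1}e^{-J(h)},\qquad\text{and put}\qquad I_0(h)=\frac{(\sum_kq_k\rho_k^2)^2}{\sum_k\rho_k^2}\Big(h\wedge\frac n{L_{\max}}\Big).
\]
We have $I_0=I$ if the raters share one size and one margin, and $I_0\asymp I$ if the sizes and the margins each vary by a bounded factor.

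\begin{theorem}\label{thm:random}
Suppose Assumptions~\ref{ass:ewst} and \ref{ass:design} hold, with the $q_k$ not all zero. There are $c,C>0$, depending only on $c_{\min}$ and $c_{\max}$, such that
\[
\E\tau(\widehat\pi,\pi^*)\le C\,\Psi(cI_0),\qquad \E\tau(\ms,\pi^*)\le C\,\Psi(cI).
\]
\end{theorem}

We turn to lower bounds. In the next theorem the distribution of the independent lists is fixed, and the infima are over all estimators based on the lists and the observed rankings.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] For any design, random or not, put $d=1\vee\max_i\sum_k\Pr(i\in\CC_k)$. Then, with an absolute constant $c>0$,
\[
\inf_{\check\pi}\sup\E\tau_m(\check\pi,\pi^*)\ge\frac cd\sum_{k=1}^pL_k^2,
\]
where the supremum is over all models satisfying Assumption~\ref{ass:ewst} with some positive margins.
\item[(b)] Suppose Assumption~\ref{ass:design} holds, and fix $q_1,\dots,q_p\le\bar q<1$. Let $\mathcal M=\inf_{\check\pi}\sup\E\tau(\check\pi,\pi^*)$, where the supremum is over all models satisfying Assumption~\ref{ass:ewst} with these margins. Then
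\[
\mathcal M\ge\Psi(CI)/32,
\]
where $C$ depends only on $c_{\max}$ and $\bar q$.
\end{enumerate}
\end{theorem}

Thus the minimax risk $\mathcal M$ has order $n\sum_{h<n}e^{-\Theta(I(h))}$, and $\ms$ attains it. The following proposition gives the main consequences.

\begin{proposition}\label{prop:rates}
Suppose Assumption~\ref{ass:design} holds.
\begin{enumerate}
\item If $L_k\asymp L$ for all $k$, the minimax risk in Theorem~\ref{thm:lower}(a) has order $nL\wedge pL^2$, and MASTER attains it.
\item If $L_k=L$ and $0<q_k=q\le\bar q$ for all $k$, put $D=pLq^2/n$ and $\nu=pL^2q^2/n^2$. Then
\[
\mathcal M\asymp\begin{cases}
n^2,&D\le1,\\
n/\nu+n^2e^{-\Theta(D)},&\nu\le1\le D,\\
ne^{-\Theta(\nu)}+n^2e^{-\Theta(D)},&\nu\ge1,
\end{cases}
\]
and MASTER attains the upper bound in each case.
\item Along any sequence of problems with margins at most $\bar q$, we have $\mathcal M/n^2\to0$ if and only if $\sum_kq_k^2L_k/n\to\infty$.
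\end{enumerate}
\end{proposition}

\begin{remark}[Comparison with earlier rates]
For $pL\ge n$, part 1 closes the gap of order $L\log^2n$ between the two bounds of \cite{ZC}. The middle case of part 2 is \eqref{eq:new}, and for $L=2$ it reduces to the rate of \cite{MWR}. For equal sizes, the sufficient condition for consistency under random sampling in \cite{ZC} is $D\gg\log n$. Part 3 shows that the exact condition is $D\to\infty$.
\end{remark}

\subsection{Computation}

Both estimators are defined by combinatorial optimization, and we make no claim of polynomial running time. As in \cite{ZC}, our bounds for MASTER use only the inequality $\LL(\widehat\pi)\ge\LL(\pi^*)$. They therefore apply to any output of a search procedure that scores at least as well as the true ranking.

\section{Examples}\label{sec:ex}

\textbf{Lists of equal size.} Consider the regime $\nu\le1\le D$. The minimax proportion of discordant pairs has order
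\[
\frac1{DL}+e^{-\Theta(D)}.
\]
There is a transition at $D\asymp\log L$. If $D\ge C\log L$, the first term dominates, and a list of $L$ items is worth as much as $L^2$ independent pairwise comparisons, up to a constant. Here \eqref{eq:old} exceeds the true rate by the factor $(L+L^2q^2)\log n$. If $D\le c\log L$, the second term dominates. It accounts for the items whose own scores are misleading, which longer lists cannot repair at a fixed $D$. The models used for Theorem~\ref{thm:lower}(a) have $D\lesssim1$, which is why the factor $L$ remains in the worst case for $\tau_m$.

\medskip\noindent\textbf{One long list and many pairs.} Let $\pi_i^*=i$. Rater 1 scores all items by $y_{i1}=i+n\eta_i$, where the $\eta_i$ are independent fair coins in $\{0,1\}$. The resulting ranking $\sigma$ inverts each pair with probability $1/4$, so its margin is $1/2$. The other $p-1$ raters compare uniformly chosen pairs with margin $1/2$.

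For every $\pi$ we have $\LL(\sigma)-\LL(\pi)\ge\tau(\sigma,\pi)-(p-1)$, so $\tau(\widehat\pi,\sigma)\le p-1$. Also $I(h)\ge(p-1)h/(2n^2)$ for $h<n$. The triangle inequality and Theorem~\ref{thm:random} give
\[
\E\tau(\widehat\pi,\pi^*)\ge\frac{n(n-1)}8-(p-1),\qquad \E\tau(\ms,\pi^*)\le\frac{Cn^3}{p-1}.
\]
For $n\ll p\ll n^2$, MASTER is therefore inconsistent, while the multiscale estimator is consistent.

\section{Discussions}\label{sec:disc}

We have determined how the list sizes enter the minimax rates of model-free rank aggregation. Under random sampling, MASTER is rate optimal when sizes and margins are comparable, and scale-dependent weights give optimality in general.

Several questions remain open. We have not found the sharp constants in the exponents. When the margins differ, $\ms$ uses their ratios, and it would be useful to learn these from the data. It is also natural to ask whether a polynomial-time procedure attains the rate in Theorem~\ref{thm:random} for long lists of unequal sizes.

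\appendix
\section{Proof of Theoretical Results}

We use four published inequalities.
\begin{enumerate}
\item[(T1)] \emph{Bounded differences} \cite{McD}. Suppose $f$ is a function of independent variables, and changing the $l$th variable changes $f$ by at most $c_l$. Then $\log\E e^{\lambda(f-\E f)}\le\lambda^2\sum_lc_l^2/8$ for all real $\lambda$.
\item[(T2)] \emph{Dudley's inequality} \cite[Theorem 8.1.6]{Ver}. Let $\varrho$ be a pseudometric on a finite set, with diameter $\Delta$ and covering numbers $\mathcal N(\epsilon)$. Suppose $\log\E e^{\lambda(X_s-X_t)}\le\lambda^2\varrho(s,t)^2$ for all $s,t,\lambda$. Then, with probability at least $1-2e^{-x}$,
\[
\max_{s,t}|X_s-X_t|\le C\Big(\int_0^\Delta\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon+\Delta\sqrt x\Big).
\]
\item[(T3)] \emph{Haussler's variance inequality} \cite{Hau}. If a random vector $X$ takes values in a subset of $\{0,1\}^M$ of VC dimension at most $m$, then $\sum_l\E\var(X_l\mid X_{l'},\,l'\ne l)\le m$.
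\item[(T4)] \emph{The Bretagnolle--Huber inequality} \cite[Lemma 2.6]{Tsy}. For any event $A$, we have $P(A)+Q(A^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$.
\end{enumerate}
In the upper bounds we relabel the items so that $\pi_i^*=i$. This does not affect $T$ or differences of $\LL$.

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Condition on the lists, and define
\[
t(\pi)=\sum_k|B(\pi,\pi^*)\cap\PP_k|,\qquad G(\pi)=\sum_k\sum_{(i,j)\in B(\pi,\pi^*)\cap\PP_k}(z_{ijk}-q_{ijk}).
\]
The difference $\LL(\pi^*)-\LL(\pi)$ equals $G(\pi)$ plus the corresponding sum of the $q_{ijk}$. It is nonpositive at $\widehat\pi$, so $\tau_m(\widehat\pi,\pi^*)\le G(\widehat\pi)^2/t(\widehat\pi)$. We bound this ratio uniformly, using the following lemma, which is proved at the end.

\begin{lemma}\label{lem:pack}
Given weights $N_{ij}\ge0$, put $\tau_N(\pi,\pi')=\sum_{(i,j)\in B(\pi,\pi')}N_{ij}$ on $S_m$. Let $0<\epsilon\le t$. If the members of $\FF\subseteq S_m$ lie within $\tau_N$-distance $t$ of a fixed permutation and have mutual distances at least $\epsilon$, then $|\FF|\le4(66e\,t/\epsilon)^m$.
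\end{lemma}

Group the raters according to the integer $s\ge1$ with $2^{s-1}<L_k\le2^s$. Let $G_s$ and $t_s$ be the parts of $G$ and $t$ due to group $s$, and let $n_s$ be the number of items that this group rates. Fix a nonempty group, and let $N_{ij}$ count its lists containing both $i$ and $j$. Only the relative order of its $n_s$ items matters.

Changing $y_{ik}$ changes $G_s(\pi)-G_s(\pi')$ by at most twice the degree of $i$ in $B(\pi,\pi')\cap\PP_k$. These degrees are at most $2^s$, and they sum to $2\tau_N(\pi,\pi')$. By (T1), the hypothesis of (T2) holds with $\varrho^2=2^s\tau_N$.

By Lemma~\ref{lem:pack}, the set $\{\pi:t_s(\pi)\le t\}$ has a cover of $\varrho$-radius $\alpha\sqrt{2^st}$ and size at most $4(66e/\alpha^2)^{n_s}$ for each $0<\alpha\le1$. Its entropy integral is thus at most $C\sqrt{2^stn_s}$. Since $G_s(\pi^*)=0$, (T2) gives
\[
\max_{t_s(\pi)\le t}G_s(\pi)^2\le C2^st(n_s+x)
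\]
with probability at least $1-e^{-x}$.

A positive value of $t_s(\pi)$ lies in $[N_{ij},n_s^2N_{ij}]$, where $(i,j)$ is its heaviest discordant pair. It therefore lies in $[t/2,t]$ for one of the positive numbers $t=2^rN_{ij}$ with integer $0\le r\le\lceil2\log_2n_s\rceil$. There are at most $e^{Cn_s}$ such numbers. Also, $G_s=0$ whenever $t_s=0$. A union bound shows that, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:group}
G_s(\pi)^2\le C2^s(n_s+x)\,t_s(\pi)\qquad\text{for all }\pi.
\end{equation}

Let $\bar s=\lceil\log_2L_{\max}\rceil$, and apply \eqref{eq:group} with $x+\bar s-s+1$ in place of $x$. With probability at least $1-e^{-x}$ it holds for all groups. The Cauchy--Schwarz inequality then gives
\[
G(\pi)^2\le Ct(\pi)\sum_{s\le\bar s}2^s(n_s+x+\bar s-s+1)\le Ct(\pi)\Big(\sum_i\ell_i+L_{\max}x\Big).
\]
The last step uses $\sum_s2^sn_s\le4\sum_i\ell_i$ and $L_{\max}\le\sum_i\ell_i$. Integrating the tail gives the bound in expectation.
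\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
We describe a permutation by its displacements, as in \cite{BM}, and round them at dyadic scales. The main difficulty is that a data-dependent permutation can place many members of one list next to each other. We handle this by deleting crowded items from the list at each scale, in the spirit of Ossiander's adaptive truncation \cite{Oss}. The deletions occur only in the analysis.

\medskip\noindent\textbf{Step 1: a common framework.}
For the multiscale estimator, take $J=I$ and $w_k(h)=hv_k(h)$. For MASTER, take $J=I_0$ and let $\omega_k$ and $w_k$ all equal the constant $(\sum_lq_l\rho_l^2)^{-1}$. In both cases $J$ is nondecreasing and $J(h)/h$ is nonincreasing. Substituting the definitions and using $q_k\le1$ gives
\begin{gather}
\sum_kw_k(h)q_k\rho_k^2=1,\label{eq:P1}\\
\sum_kw_k(h)^2\rho_k^2(1\vee h\rho_k)\le\frac h{J(h)},\qquad w_k(h)(1\vee h\rho_k)\le\frac h{J(h)}.\label{eq:P2}
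\end{gather}
Moreover, for $a\ge h$ and $b,b',K\ge1$,
\begin{align}
0\le\omega_k(a,b)&\le10w_k(h)&&\text{if }a\wedge b\le10h,\label{eq:W1}\\
\omega_k(a,b)&\ge w_k(h)/K^2&&\text{if }h\le a,b\le Kh,\label{eq:W2}\\
|\omega_k(a,b)-\omega_k(a,b')|&\le2w_k(h)|b-b'|/h.\label{eq:W3}
\end{align}
These are clear for constant weights. For \eqref{eq:omega}, the function $v_k(t)$ is nonincreasing and $t^2v_k(t)$ is nondecreasing, which gives \eqref{eq:W1} and \eqref{eq:W2}. For \eqref{eq:W3}, the slope in $b$ on $[1,a]$ is $v_k(a)\le v_k(h)$, while for $a\le b\le b'$,
\[
0\le a\{v_k(b)-v_k(b')\}\le av_k(b)(1-b^2/b'^2)\le2v_k(h)(b'-b).
\]

If $J(n-1)<1$, then $\Psi(cJ)\ge n(n-1)/e$ for $c\le1$, and the theorem is trivial. So assume $J(n-1)\ge1$. We will find a constant $c_0>0$ and a random variable $Y\ge0$ such that
\begin{equation}\label{eq:key}
T(\pi^*,\pi)\ge c_0\tau(\pi,\pi^*)-Y\quad\text{for all }\pi,\qquad \E Y\le C\Psi(cJ).
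\end{equation}
This suffices. For MASTER we have $T(\pi^*,\widehat\pi)\le0$, so $\tau(\widehat\pi,\pi^*)\le Y/c_0$. For the multiscale estimator,
\[
-Y\le\min_\pi T(\pi^*,\pi)\le\min_\pi T(\ms,\pi)\le T(\ms,\pi^*)\le Y-c_0\tau(\ms,\pi^*).
\]

\medskip\noindent\textbf{Step 2: rounding.}
Let $\HH$ be the set of powers of two in $[1,n-1]$. All sums over scales below run over $\HH$. Given $\pi$, write $B=B(\pi,\pi^*)$, $\tau=|B|$ and $\delta_i=\pi_i-i$. For each power of two $h$ put
\[
u_i^h=\sgn(\delta_i)\lfloor|\delta_i|/h\rfloor,\qquad A_h=\{i:u_i^h\ne0\},\qquad M_h=h\sum_i|u_i^h|^{1/2}.
\]
The vector $u^h$ determines $u^{2h}$, and $h|A_h|\le M_h$. Item $i$ lies in at least $|\delta_i|$ discordant pairs, so $\sum_i|\delta_i|\le2\tau$. Hence
\begin{equation}\label{eq:M}
\sum_hM_h\le\sum_i\sum_{h\le|\delta_i|}\sqrt{h|\delta_i|}\le7\tau.
\end{equation}

For a pair $i<j$, write
\[
a=j-i,\qquad b=\pi_i-\pi_j,\qquad b^h=(i+hu_i^h)-(j+hu_j^h).
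\]
Then $a+b=\delta_i-\delta_j$, $|b^h-b|\le2h-2$ and $|b^h-b^{2h}|\le2h$. Define
\begin{align*}
B^h&=\{(i,j):a\ge h,\ b^h\ge3h-2\},\qquad F_h=B^h\setminus B^{2h},\\
\Gamma_h&=\{(i,j):a\ge h,\ \{i,j\}\cap A_h\ne\emptyset,\text{ and either }a<2h\text{ or }|b^h|\le8h\}.
\end{align*}
These graphs depend on $\pi$ only through $u^h$, and they are empty when $u^h=0$. We need three facts about them.
\begin{enumerate}
\item[(F1)] \emph{The sets $F_h$ partition $B$, and $a,b\ge h$ on $F_h$.} Indeed, $B^1=B$, $B^{2h}\subseteq B^h$, and $B^h=\emptyset$ for $h\ge n$. Also, $b\ge b^h-2h+2$.
\item[(F2)] \emph{A pair in $B\setminus B^{2h}$ that meets $A_h$ and has $a\ge h$ belongs to $\Gamma_h$. In particular, $F_h\subseteq\Gamma_h$.} Indeed, if $a\ge2h$, then $b^{2h}<6h-2$, so $-2h<b^h<8h$. Every pair in $B^h$ meets $A_h$, since otherwise $b^h=-a<0$.
\item[(F3)] \emph{The graph $\Gamma_h$ has maximum degree at most $22h$ and at most $22h|A_h|$ edges. On $B\cap\Gamma_h$ we have $\omega_k(a,b)\le10w_k(h)$.} Indeed, each edge has $h\le a<2h$ or $|b|\le10h$, and \eqref{eq:W1} applies.
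\end{enumerate}

\medskip\noindent\textbf{Step 3: a maximal inequality.}
Fix $\theta\in(0,1)$, to be chosen at the end. Until then, constants written $C$ do not depend on $\theta$. Put $J_h=J(h)$ and
\[
s_h=\theta\big(J_h\vee\sqrt{J_h}\big),\qquad \beta_h=\frac h{s_h},\qquad \gamma_{hk}=\frac{w_k(h)}{\beta_h},\qquad
\phi_h=\begin{cases}J_h^{-3/4},&J_h<1,\\ e^{-\theta^2J_h/2},&J_h\ge1.\end{cases}
\]
Since $s_h$ is nondecreasing, $\beta_h/\beta_{h'}\le h/h'$ for $h'\le h$.

Call a random function of $\pi$ \emph{small at scale $h$} if it is at most $C\theta M_h+Y'$ for all $\pi$, where $Y'\ge0$ does not depend on $\pi$ and $\E Y'\le C_\theta nh\phi_h$. The constants will always be uniform over the scales.

Suppose random variables $X(u)$ are indexed by the possible values of $u^h$. We claim that
\begin{equation}\label{eq:max}
\text{if $X(0)=0$ and $\E e^{X(u)}\le1$ for all $u$, then $\beta_hX(u^h)$ is small at scale $h$.}
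\end{equation}
To see this, take
\[
Y'=\beta_h\log\sum_u\exp\Big\{X(u)-\theta s_h\sum_i|u_i|^{1/2}\Big\}.
\]
Then $Y'\ge0$ and $\beta_hX(u^h)\le\theta M_h+Y'$. Jensen's inequality gives
\[
\E Y'\le\beta_hn\log\Big(1+2\sum_{m\ge1}e^{-\theta s_h\sqrt m}\Big).
\]
Now use $\sum_{m\ge1}e^{-x\sqrt m}\le2/x^2$. If $J_h<1$, the logarithm is at most $\log\{1+4/(\theta^4J_h)\}\le C_\theta J_h^{-1/4}$, and $\beta_h=h/(\theta\sqrt{J_h})$. If $J_h\ge1$, then $J_h\sqrt m\ge(J_h+\sqrt m)/2$, so the logarithm is at most $C_\theta e^{-\theta^2J_h/2}$, and $\beta_h\le h/\theta$. This proves \eqref{eq:max}.

\medskip\noindent\textbf{Step 4: deleting crowded items.}
The following lemma is proved at the end.

\begin{lemma}\label{lem:design}
Let $\Gamma$ be a graph on $[n]$ of maximum degree at most $\Delta$, and let $\gamma\ge0$. Let $Q(S)$ be the sum of the squared degrees in $\Gamma[S]$, and put
\[
g(S)=\min_{R\subseteq S}\big\{|R|+\gamma^2Q(S\setminus R)\big\}.
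\]
Under Assumption~\ref{ass:design}, with $\kappa=e^3c_{\max}/c_{\min}$ and $V=2\kappa\gamma^2|\Gamma|\rho_k^2(1+\Delta\rho_k)$,
\[
\log\E e^{g(\CC_k)}\le V,\qquad \log\E e^{-\gamma|\Gamma[\CC_k]|}\le-\frac{\gamma|\Gamma|\rho_k^2}{2\kappa}+V.
\]
\end{lemma}

Apply it with $\Gamma=\Gamma_h$ and $\gamma=\gamma_{hk}$. Let $R_{hk}\subseteq\CC_k$ attain the minimum, chosen by a fixed rule from $(u^h,\CC_k)$. Let $d^h_{ik}$ be the degree of $i$ in $\Gamma_h[\CC_k\setminus R_{hk}]$. Then
\begin{equation}\label{eq:deg}
\gamma_{hk}d^h_{ik}\le1,
\end{equation}
because otherwise adding $i$ to $R_{hk}$ would lower the objective. The sum of the minima over the raters is
\[
g_h=\sum_k|R_{hk}|+\sum_{k,i}(\gamma_{hk}d^h_{ik})^2.
\]
For each fixed value of $u^h$, independence of the lists gives $\E e^{g_h}\le e^{V_h}$, where by (F3) and \eqref{eq:P2},
\[
V_h=2\kappa|\Gamma_h|\sum_k\gamma_{hk}^2\rho_k^2(1+22h\rho_k)\le C|A_h|s_h^2/J_h.
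\]
Thus $\beta_hV_h\le Ch|A_h|s_h/J_h$. This is at most $C\theta M_h$ if $J_h\ge1$, and at most $Cnh\phi_h$ otherwise. Applying \eqref{eq:max} to $g_h-V_h$, we conclude that
\begin{equation}\label{eq:gsmall}
\beta_hV_h\text{ and }\beta_hg_h\text{ are small at scale }h.
\end{equation}

\medskip\noindent\textbf{Step 5: the signal.}
Write $T(\pi^*,\pi)=T_{\rm sig}+T_{\rm noise}$, where $T_{\rm sig}$ is obtained by replacing each $z_{ijk}$ with $q_{ijk}$. Let $F'_h$ consist of the pairs in $F_h$ with $|u_i^h|,|u_j^h|<176$. By (F2) and (F3),
\[
\sum_h|F_h\setminus F'_h|\le22\sum_i\sum_{h\le|\delta_i|/176}h\le\frac14\sum_i|\delta_i|\le\frac\tau2.
\]
On $F_h'$ we have $h\le a,b\le352h$. So \eqref{eq:W2} gives
\[
T_{\rm sig}\ge352^{-2}\sum_hZ_h,\qquad Z_h=\sum_kw_k(h)q_k\,|F'_h[\CC_k]|.
\]
Apply the second bound of Lemma~\ref{lem:design} to $F'_h\subseteq\Gamma_h$ with $\gamma=q_k\gamma_{hk}$. By \eqref{eq:P1}, the variable
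\[
\beta_h^{-1}\big\{|F_h'|/(2\kappa)-Z_h\big\}-V_h
\]
satisfies the hypotheses of \eqref{eq:max}. Hence $|F'_h|/(2\kappa)-Z_h$ is small at scale $h$. With $c_1=1/(4\cdot352^2\kappa)$, we obtain
\begin{equation}\label{eq:signal}
T_{\rm sig}\ge c_1\tau-\sum_h(\text{a term small at scale }h).
\end{equation}

\medskip\noindent\textbf{Step 6: noise from retained comparisons.}
Call the comparison of $(i,j)\in F_h\cap\PP_k$ by rater $k$ \emph{retained} if $i,j\notin R_{hk}$, and \emph{lost} otherwise. For a pair in $F_h$ we have $b^{h'}\ge1$ for all $h'\le h$, and
\[
\omega_k(a,b)=\omega_k(a,b^h)+\sum_{h'<h}\big\{\omega_k(a,b^{h'})-\omega_k(a,b^{2h'})\big\}.
\]
Accordingly, the retained comparisons in $F_h$ contribute $\sum_{h'\le h}\xi_{h,h'}$ to $T_{\rm noise}$, where $\xi_{h,h}$ corresponds to the first term.

Each $\xi_{h,h'}$ is a linear combination of the variables $z_{ijk}-q_{ijk}$, with coefficients determined by $u^{h'}$ and the lists. Put $\eta=\sqrt{h'/h}$. By \eqref{eq:W1} and \eqref{eq:W3}, the coefficients are at most $10\eta^2w_k(h)$ in absolute value. Changing $y_{ik}$ therefore changes $\xi_{h,h'}$ by at most $20\eta^2\beta_h\gamma_{hk}d^h_{ik}$. For fixed $u^{h'}$, applying (T1) conditionally on the lists gives
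\[
\E\exp\big\{-\lambda\xi_{h,h'}-50\lambda^2\eta^4\beta_h^2g_h\big\}\le1.
\]
Take $\lambda=1/(\eta\beta_{h'})$, and denote the exponent by $X_{h,h'}$. Since $\beta_h/\beta_{h'}\le\eta^{-2}$,
\[
-\xi_{h,h'}\le\eta\,\big(\beta_{h'}X_{h,h'}+50\beta_hg_h\big).
\]
The first term in parentheses is small at scale $h'$ by \eqref{eq:max}. The second is small at scale $h$ by \eqref{eq:gsmall}. The sum of $\eta$ over either scale, with the other fixed, is less than $4$. Hence $-\sum_{h'\le h}\xi_{h,h'}$, summed over both scales, is bounded by a sum of one small term per scale.

\medskip\noindent\textbf{Step 7: lost comparisons.}
Since $|z_{ijk}-q_{ijk}|\le2$, it suffices to bound the sum $W$ of the weights $\omega_k(a,b)$ over all lost comparisons. Define
\[
r^h_{ik}=|\{j\in\CC_k:0<|j-i|\le8h\}|,\qquad
U_i^h=\sum_k1\{i\in\CC_k\}\,\gamma_{hk}r^h_{ik}\,1\{\gamma_{hk}r^h_{ik}>1\}.
\]
These variables do not depend on $\pi$. We claim that
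\begin{equation}\label{eq:lost}
W\le\sum_h\beta_h\Big(30g_h+10\sum_{i\in A_h}U_i^h\Big).
\end{equation}

Consider a lost comparison, by rater $k$, of a pair in $F_{h_*}$. Let $H\ge h_*$ be the largest scale at which $a\ge H$ and the pair meets $A_H$. By (F2), the pair lies in $\Gamma_h$ for every scale $h\in[h_*,H]$. By (F3), its weight is at most $10w_k(h)=10\beta_h\gamma_{hk}$ for each such $h$. Also $a<4H$: either $a<2H$, or both displacements are less than $2H$ in absolute value and $a<\delta_i-\delta_j<4H$.

Let $h$ be the largest scale in $[h_*,H]$ at which the pair meets $R_{hk}$. It exists because the comparison is lost. There are three cases.
\begin{enumerate}
\item[(i)] Suppose $h<H$. Then the pair belongs to $\Gamma_{2h}[\CC_k\setminus R_{2h,k}]$. Charge its weight to an endpoint in $R_{hk}$. By \eqref{eq:deg} at scale $2h$, each member of $R_{hk}$ receives at most $10\beta_{2h}\le20\beta_h$ in this way.
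\item[(ii)] Suppose $h=H$, and some endpoint $i\in A_h$ has $\gamma_{hk}r^h_{ik}>1$. Charge the weight to $i$. Since $a<4h$, the total charged to $i$ for this $h$ and $k$ is at most $10\beta_h\gamma_{hk}r^h_{ik}$.
\item[(iii)] Otherwise $h=H$, and an endpoint $i\in A_h$ has $\gamma_{hk}r^h_{ik}\le1$. Since $a<4h$, each endpoint has at most $r^h_{ik}$ other members of $\CC_k$ within distance $4h$. Charge the weight to an endpoint in $R_{hk}$. All pairs charged in this case have $a<4h$, so each member of $R_{hk}$ receives at most $10\beta_h$.
\end{enumerate}
Summing the charges and using $\sum_k|R_{hk}|\le g_h$ proves \eqref{eq:lost}.

It remains to show that $\beta_h\sum_{i\in A_h}U_i^h$ is small at scale $h$. Write $\gamma=\gamma_{hk}$ and $r=r^h_{ik}$. Any given $m$ items all lie in $\CC_k$ with probability at most $c_{\max}\rho_k^m$. By \eqref{eq:P2},
\[
\E U_i^h\le\sum_k\gamma^2\E\big[1\{i\in\CC_k\}r^2\big]\le Ch\sum_k\gamma^2\rho_k^2(1\vee h\rho_k)\le Cs_h^2/J_h.
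\]
If $J_h<1$, it follows that $\beta_h\sum_{i\le n}\E U_i^h\le Cnh\phi_h$, as required.

If $J_h\ge1$, then \eqref{eq:P2} gives $\gamma(1\vee h\rho_k)\le\theta\le1$. The function $r^2e^{\gamma r}$ is a polynomial with nonnegative coefficients in the membership indicators. Thus, with $X\sim\mathrm{Bin}(16h,\rho_k)$ and $\mu=16h\rho_k$,
\begin{align*}
\E\big[1\{i\in\CC_k\}r^2e^{\gamma r}\big]&\le c_{\max}\rho_k\E[X^2e^{\gamma X}]\\
&\le c_{\max}\rho_k(\mu e^\gamma+\mu^2e^{2\gamma})e^{\mu(e^\gamma-1)}\le Ch\rho_k^2(1\vee h\rho_k).
\end{align*}
We have $e^{x1\{x>1\}}\le1+x^2e^x$ for $x\ge0$. By independence of the lists and \eqref{eq:P2},
\[
\E e^{U_i^h}\le e^{C_2s_h^2/J_h}=e^{C_2\theta s_h},
\]
with $C_2$ independent of $\theta$. Therefore $\E\{U_i^h-(C_2+1)\theta s_h\}_+\le e^{-\theta^2J_h}$. Hence
\[
\beta_h\sum_{i\in A_h}U_i^h\le(C_2+1)\theta M_h+\beta_h\sum_{i=1}^n\{U_i^h-(C_2+1)\theta s_h\}_+
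\]
is small at scale $h$.

\medskip\noindent\textbf{Step 8: conclusion.}
Steps 5--7 and \eqref{eq:M} give a random variable $Y\ge0$ such that, for all $\pi$,
\[
T(\pi^*,\pi)\ge(c_1-C\theta)\tau-Y,\qquad \E Y\le C_\theta n\sum_hh\phi_h.
\]
Choose $\theta$ so that $C\theta\le c_1/2$, and put $c_0=c_1/2$ and $c=\theta^2/2$.

If $J_h\ge1$, monotonicity gives $h\phi_h\le2\sum_{h/2<m\le h}e^{-cJ(m)}$, where $m$ runs over integers. These scales contribute at most $2\Psi(cJ)$ to $n\sum_hh\phi_h$.

If $J(1)<1$, let $h_0\in[2,n-1]$ be the least integer with $J(h_0)\ge1$. For $h<h_0$ we have $h/h_0\le J(h)<1$. Therefore
\[
\sum_{h\in\HH,\ h<h_0}h\phi_h\le\sum_{h\in\HH,\ h<h_0}h^{1/4}h_0^{3/4}\le Ch_0\le C\sum_{m=1}^{h_0-1}e^{-cJ(m)}.
\]
This proves \eqref{eq:key}, and with it the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use Assouad's method. Divide $[n]$ into consecutive blocks, and give the items independent uniform signs $\sigma_i\in\{-1,1\}$. The true ranking orders the items first by block, then by sign, and then by index. Given the signs, the scores are independent of each other and of the lists. An item in block $m$ has score $3nm+x_{ik}$, where $x_{ik}\in[0,2n]$ is defined next. Items in different blocks are therefore always ordered correctly.

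Write $q=q_k$. If $q\le1/9$, put $s=(1-\sqrt q)/2\ge1/3$ and
\[
x_{ik}=\begin{cases}0&\text{with probability }s-\sigma_iq,\\ i&\text{with probability }\sqrt q,\\ 2n&\text{with probability }s+\sigma_iq.\end{cases}
\]
Consider two items in one block. If they have the same sign and $i<j$, then $\E z_{ijk}=q$, because all outcomes cancel except $(x_{ik},x_{jk})=(i,j)$. If $\sigma_i=-1$ and $\sigma_j=1$, then, whatever the order of the indices,
\[
\E z_{ijk}\ge(s+q)^2-(s-q)^2+4q\sqrt q-q=q+2q\sqrt q\ge q.
\]
The Kullback--Leibler divergence between the two laws of $x_{ik}$ is $2q\log\{(s+q)/(s-q)\}\le18q^2$.

If $1/9<q\le\bar q$, flip $\sigma_i$ independently with probability $f=(1-q)/4$. Set $x_{ik}=i$ if the result is $-1$, and $x_{ik}=i+n$ otherwise. A pair is correctly ordered when neither sign is flipped, so its margin is at least $1-4f=q$. The divergence is at most $\log(1/f)\le81q^2\log\{4/(1-\bar q)\}$. In both cases Assumption~\ref{ass:ewst} holds.

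Let $i<j$ lie in one block. When $\sigma_j=-1$, which has probability $1/2$, changing $\sigma_i$ reverses their true order. Suppose that changing $\sigma_i$ always changes the law of the data by a divergence of at most $K$. Then (T4), averaged over the other signs, gives
\begin{equation}\label{eq:pair}
\Pr\{(i,j)\in B(\check\pi,\pi^*)\}\ge e^{-K}/8.
\end{equation}

\textbf{Part (a).} Use a single block and $q_k=q=1/(9\sqrt d)$. Condition on $(i,j)\in\PP_k$. The expected number of lists containing $i$ is then at most $1+d$. So \eqref{eq:pair} holds conditionally, with $K=18q^2(1+d)<1$. Since $\tau_m\ge q^2\sum_k|B(\check\pi,\pi^*)\cap\PP_k|$, the Bayes risk is at least $q^2\sum_k\binom{L_k}2/(8e)$, as required.

\textbf{Part (b).} Fix an integer $1\le h<n$, and use blocks with sizes between $h+1$ and $2h+1$. The sign $\sigma_i$ affects the ranking of rater $k$ only if $\CC_k$ contains $i$ and another item of its block. This has probability at most $c_{\max}(\rho_k\wedge2h\rho_k^2)$. By additivity of the divergence and data processing, \eqref{eq:pair} holds with $K=C_0I(h)$, where $C_0$ depends only on $c_{\max}$ and $\bar q$.

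There are at least $nh/2$ pairs within blocks. Hence $\mathcal M\ge n\mu/16$, where $\mu=\max_{1\le h<n}he^{-C_0I(h)}$. Finally,
\[
\sum_{h=1}^{n-1}e^{-2C_0I(h)}\le\sum_{h\ge1}\Big(1\wedge\frac{\mu^2}{h^2}\Big)\le\int_0^\infty\Big(1\wedge\frac{\mu^2}{x^2}\Big)dx=2\mu,
\]
so $\mathcal M\ge\Psi(2C_0I)/32$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rates}]
For part 1, the upper bound follows from Theorem~\ref{thm:fixed} and $\tau_m\le\sum_k\binom{L_k}2$. The lower bound is Theorem~\ref{thm:lower}(a) with $d\le C(1\vee pL/n)$.

For part 2, we have $I(h)=I_0(h)=\nu h\wedge D$. Hence
\[
\Psi(cI)\le\frac n{e^{c\nu}-1}+n^2e^{-cD},\qquad \Psi(CI)\ge\max\{ne^{-C\nu},\,n(n-1)e^{-CD}\}.
\]
If $\nu\le1\le D$, then $1\le1/\nu\le n/2$, and the first $\lfloor1/\nu\rfloor$ terms also give $\Psi(CI)\ge e^{-C}n/(2\nu)$. Together with $\tau\le n^2$, these bounds cover all three cases.

For part 3, note that $I(n)=\sum_kq_k^2L_k/n$ and $hI(n)/n\le I(h)\le I(n)$ for $h\le n$. Theorems~\ref{thm:random} and \ref{thm:lower}(b) then give $ce^{-CI(n)}\le\mathcal M/n^2\le C/I(n)$.
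\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pack}]
We combine the sampling argument for shallow packings \cite{DEG,Mus}, which builds on \cite{Hau}, with a count of acyclic orientations. Let $\pi^0$ be the centre. We may assume that $N=\sum_{i<j}N_{ij}>0$.

Put $M=\lceil4mN/\epsilon\rceil$, and draw pairs $e_1,\dots,e_M$ independently with probabilities $N_{ij}/N$. Independently, draw $\pi$ uniformly from $\FF$, and let $X_l=1\{e_l\in B(\pi,\pi^0)\}$. Then draw $\pi'$ uniformly from the members of $\FF$ that order $e_1,\dots,e_{M-1}$ as $\pi$ does.

A set of pairs shattered by permutations contains no cycle, so the VC dimension is less than $m$. By (T3) and exchangeability of the sampled pairs,
\[
\Pr\{e_M\in B(\pi,\pi')\}=2\E\var(X_M\mid X_1,\dots,X_{M-1},e_1,\dots,e_M)\le\frac{2m}M\le\frac\epsilon{2N}.
\]
Since $e_M$ is independent of $(\pi,\pi')$, the left side is at least $(\epsilon/N)\Pr(\pi\ne\pi')$. Thus $\Pr(\pi=\pi')\ge1/2$. Also $\E\sum_{l<M}X_l\le4mt/\epsilon$. By Markov's inequality,
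\[
\Pr\Big(\pi=\pi',\ \sum_{l<M}X_l\le16mt/\epsilon\Big)\ge\frac14.
\]
Given the sampled pairs, this probability is $P/|\FF|$, where $P$ counts the realized patterns $(X_l)_{l<M}$ with at most $16mt/\epsilon$ ones.

Each pattern is an acyclic orientation of the sampled graph. It is a standard fact that such an orientation is determined by its in-degrees: if two orientations have equal in-degrees, the edges on which they differ are balanced at every vertex, so they contain a directed cycle unless there are none. The in-degree vector of a counted pattern differs from that of $\pi^0$ by at most $r=\lfloor32mt/\epsilon\rfloor$ in $\ell_1$ norm. Therefore
\[
P\le2^m\binom{r+m}m\le(66e\,t/\epsilon)^m,
\]
and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
We replace graph statistics by Lipschitz minorants, a device also used in node differential privacy \cite{KNRS}. Write $\CC=\CC_k$ and $\rho=\rho_k$, and define
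\[
f(S)=\min_{R\subseteq S}\big\{|R|+\gamma|\Gamma[S\setminus R]|\big\}.
\]
Adding one item to $S$ increases each of $f$ and $g$ by an amount in $[0,1]$. So exchanging one item for another changes each by at most one. We also have
\begin{equation}\label{eq:fg}
g(S)\le\gamma^2Q(S),\qquad \gamma|\Gamma[S]|-\gamma^2Q(S)\le f(S)\le\gamma|\Gamma[S]|.
\end{equation}
The upper bounds follow by taking $R=\emptyset$. For the lower bound, let $d_i$ be the degrees in $\Gamma[S]$. Deleting $R$ removes at most $\sum_{i\in R}d_i$ edges, and $\gamma d_i-1\le\gamma^2d_i^2$.

Let $F$ be $tg$ or $-tf$ with $0\le t\le1$, and let $P_F$ be the law of $\CC$ tilted by $e^F$. Let $P_{\rm u}$ be the uniform law on sets of size $L_k$. Fix a set $A$ with $|A|\le3\wedge L_k$. Starting from a uniform set, insert the missing members of $A$ in place of uniformly chosen members outside $A$. This takes at most three exchanges, and by symmetry it produces a uniform set containing $A$. Hence
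\[
e^{-3}\le\E_{\rm u}(e^F\mid A\subseteq\CC)/\E_{\rm u}e^F\le e^3.
\]
With Assumption~\ref{ass:design}, it follows that
\[
\kappa^{-1}P_{\rm u}(A\subseteq\CC)\le P_F(A\subseteq\CC)\le\kappa P_{\rm u}(A\subseteq\CC).
\]

Under $P_{\rm u}$, a pair is included with probability in $[\rho^2/2,\rho^2]$, and a triple with probability at most $\rho^3$. The quantity $Q(\CC)$ is twice the number of edges of $\Gamma[\CC]$ plus its number of ordered paths of length two. The graph $\Gamma$ has at most $2|\Gamma|\Delta$ such paths. Thus
\[
\E_F|\Gamma[\CC]|\ge\frac{|\Gamma|\rho^2}{2\kappa},\qquad \gamma^2\E_FQ(\CC)\le V.
\]
Differentiating the log moment generating functions and using \eqref{eq:fg}, we obtain
\[
\log\E e^{g(\CC)}=\int_0^1\E_{tg}\,g(\CC)\,dt\le V
\]
and
\[
\log\E e^{-\gamma|\Gamma[\CC]|}\le\log\E e^{-f(\CC)}=-\int_0^1\E_{-tf}\,f(\CC)\,dt\le-\frac{\gamma|\Gamma|\rho^2}{2\kappa}+V.\qedhere
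\]
\end{proof}

\end{document}
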